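# Superlinear Mini-Batch Speedups for SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dual ascent for SVMs when all variables of a uniformly random mini-batch of size $b$ are optimized jointly. Large eigenvalues of the data, which limit the speedup of separable updates, make the speedup of joint updates *superlinear*. The worst-case speedup is $b/\gamma_b$, where $\gamma_b=\sum_j\min\{\sigma_j^2,1/b\}\le1$ is the trace of the data's second moment matrix after clipping its eigenvalues at $1/b$. We prove matching upper and lower bounds. We then use a log-determinant smoothing of the hinge loss to train an SVM with $\tilde O(n+\sqrt{n\gamma_b/(\lambda\epsilon)})$ data accesses, improving the accuracy-dependent term of accelerated SDCA by the factor $\sqrt{\gamma_b}$. The upper bounds assume only that the data have bounded norm.

## 1. Introduction

Stochastic dual coordinate ascent (SDCA) trains a Support Vector Machine (SVM) by optimizing one dual variable at a time. With $n$ examples and regularization $\lambda$, it reaches accuracy $\epsilon$ in $\tilde O(n+1/(\lambda\epsilon))$ steps (Shalev-Shwartz & Zhang, 2013). Takáč et al. (2013) studied mini-batches of $b$ variables, each updated separately with a safe step size. Their method needs $\tilde O\big(\frac nb+\frac{\beta_b}{b\lambda\epsilon}\big)$ iterations, where $\beta_b\approx1+b\sigma_1^2$ and $\sigma_1^2$ is the top eigenvalue of the second moment matrix. The guaranteed speedup therefore stops growing at $b\approx1/\sigma_1^2$.

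In their Section 4.2 they mention a stronger update, which solves the box-constrained quadratic program in all $b$ variables, and set it aside because it does not split across machines. We ask how much this *joint* update gains. It is at least as good as $b$ serial steps on the same examples, so a linear speedup is expected. It is much less clear that it can do better: the hinge loss has no curvature to exploit, and a dual variable at the boundary of the box can move in only one direction.

In Section 3 we show that joint updates replace $\beta_b\ge1$ by
$$\gamma_b:=\sum_j\min\{\sigma_j^2,1/b\}\le1,$$
where $\sigma_1^2\ge\sigma_2^2\ge\cdots$ are all the eigenvalues (Theorem 1). The quantity $\gamma_b$ starts to decrease at $b=1/\sigma_1^2$. Thus the joint method becomes superlinear just where the safe method saturates. The bound is tight in the worst case under each spectral constraint, over an exponentially long range of iteration counts (Theorem 2).

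In Section 4 we show that this gain can be combined with acceleration (Theorem 3), and that it also reduces serial running time (Corollary 1). Up to logarithms, the numbers of data accesses compare as follows.

| Method | Data accesses |
|---|---|
| Safe mini-batching (Takáč et al., 2013) | $n+\beta_b/(\lambda\epsilon)$ |
| Joint updates (Theorem 1) | $n+\gamma_b/(\lambda\epsilon)$ |
| Accelerated SDCA (Shalev-Shwartz & Zhang, 2016) | $n+\sqrt{n/(\lambda\epsilon)}$ |
| Accelerated joint updates (Theorem 3) | $n+\sqrt{n\gamma_b/(\lambda\epsilon)}$ |

**Related Work.** Joint updates are used in block minimization for data that do not fit in memory (Yu et al., 2010). The closest analysis is that of SDNA by Qu et al. (2016), which treats smooth losses. Outside the quadratic case their rate depends on the expected mini-batch Gram matrix and gives at most a linear speedup. They suggested that the weaker composite rate comes from the analysis.

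For unconstrained quadratic problems, and problems comparable to them, rates depending on the tail of the spectrum are known. They use determinantal sampling, sketching or random preprocessing (Mutný et al., 2020; Dereziński & Rebrova, 2024; Dereziński & Yang, 2024), or low-rank preconditioning (Gonen et al., 2016). We know of no such rate for the hinge loss. The rate of accelerated SDCA is optimal for general finite sums with gradient and proximal oracles (Woodworth & Srebro, 2016). Karmarkar et al. (2026) reduce a different cost, the number of full matrix-vector products for hard-margin problems.

Our main lemma reweights a sample so that its mean is close to the population mean. This is the idea of calibration in survey sampling (Deville & Särndal, 1992) and of positively weighted quadrature (Hayakawa et al., 2022). In particular, Hayakawa (2026) approximates the mean of a bounded $d$-dimensional vector to accuracy $O(d/b)$ by a convex combination of $b$ samples. Dual ascent requires in addition that each weight be bounded and exactly unbiased.

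## 2. Support Vector Machines

We absorb the labels into the examples $x_1,\dots,x_n\in\mathbb R^d$ and assume $\|x_i\|\le1$. We write $\mathbb E_i$ for $\frac1n\sum_{i=1}^n$. The primal and dual objectives are
$$P(w)=\hat L(w)+\tfrac\lambda2\|w\|^2,\qquad D(\alpha)=\mathbb E_i[\alpha_i]-\tfrac\lambda2\|w(\alpha)\|^2,\quad\alpha\in[0,1]^n,$$
where $\hat L(w)=\mathbb E_i[1-\langle w,x_i\rangle]_+$ and $w(\alpha)=\frac1\lambda\mathbb E_i[\alpha_ix_i]$. Their common optimal value is $P^*\le1$. The $\sigma_j^2$ are the eigenvalues of $\Sigma=\mathbb E_i[x_ix_i^\top]$.

A mini-batch $A$ is a uniformly random subset of $\{1,\dots,n\}$ of size $b\ge2$, and $Q_A$ is the Gram matrix of its examples. We put $p=b/n$ and $k=\lfloor b/2\rfloor\ge b/3$. A *joint step* draws a fresh $A$ and maximizes the objective over the variables in $A$, keeping the others fixed. The notation $\tilde O$ hides logarithms of $n,d,1/\lambda,1/\epsilon$.

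With a feasible $\alpha$ we associate the convex functions
$$h_i(w)=\max_{0\le\alpha_i+\delta\le1}\delta\,(1-\langle w,x_i\rangle)=[1-\langle w,x_i\rangle]_+-\alpha_i(1-\langle w,x_i\rangle)\ \ge0,$$
and their averages $h=\mathbb E_i[h_i]$ and $h_A=\frac1b\sum_{i\in A}h_i$. Expanding the squares gives
$$P(w)-D(\alpha)=h(w)+\tfrac\lambda2\|w-w(\alpha)\|^2.\tag{1}$$
Let
$$\Phi(u,\mu)=\min_w\big\{h(w)+\tfrac\mu2\|w-u\|^2\big\},$$
and define $\Phi_A$ in the same way from $h_A$. Note that $\mathbb E\Phi_A\le\Phi$.

## 3. Mini-Batches with Joint Updates

> **Algorithm 1: SDCA with joint updates**
>
> **Input:** the data, $\lambda>0$, $b\ge2$, and an integer $T\ge n/b$.
>
> 1. From $\alpha^{(0)}=0$, take $3T$ joint steps on $D$.
> 2. Set $\bar\alpha=\frac1T\sum_{t=2T}^{3T-1}\alpha^{(t)}$ and $u_0=w(\bar\alpha)$. Define the $h_i$ from $\bar\alpha$.
> 3. Let $J=\lceil\log_2b\rceil$ and $\mu_j=8^j\lambda T$. For $j=0,\dots,J-1$, let $u_{j+1}$ be the average of $\arg\min_w\{h_A(w)+\frac{\mu_j}2\|w-u_j\|^2\}$ over 16 independent mini-batches.
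>
> **Output:** $u_J$ and $\bar\alpha$.

Step 3 recovers a primal solution. The dual of each of its problems is again a box-constrained quadratic program with matrix $Q_A$. It combines minibatch-prox steps (Wang et al., 2017) with geometrically increasing regularization, as in the localization of Feldman et al. (2020).

### 3.1. Cancelling the Sampling Noise

A mini-batch average has variance of order $1/b$. The next lemma removes most of this variance by bounded, mean-zero corrections to the coefficients. Here $c_i$ is the intended coefficient of example $i$, and $s_i$ is the room available for correcting it.

**Lemma 1.** *Let $0<\eta\le1$, $\rho\ge4/\eta$, and $c_i^2\le s_i\le1$ for all $i$. Put*
$$C=\mathbb E_i[c_i^2x_ix_i^\top],\quad S=\mathbb E_i[s_ix_ix_i^\top],\quad M=(\rho I+kS)^{-1},\quad \ell=k\operatorname{tr}(CM).$$
*There are functions $f_i=f_i(A)\in[-\eta,\eta]$, vanishing when $i\notin A$, such that $\mathbb Ef_i=0$ for every $i$ and*
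$$\mathbb E\,\tfrac1b\sum_{i\in A}s_if_i^2\le\frac\ell k,\qquad 
\mathbb E\Big\|\tfrac1b\sum_{i\in A}(c_i-s_if_i)x_i-\mathbb E_i[c_ix_i]\Big\|^2\le\frac{10\rho^2\ell}{b^2}.\tag{2}$$

*Proof.* We first sample with replacement and let each half of the sample cancel the noise of the other. Let $\pi_1,\dots,\pi_k,\pi_1',\dots,\pi_k'$ be independent uniform indices, and put $\zeta_t=c_{\pi_t}x_{\pi_t}-\mathbb E_i[c_ix_i]$. Then $\|\zeta_t\|\le2$ and $\mathbb E\zeta_t\zeta_t^\top\preceq C$.

For each $i$, the partial sums of $\langle x_i,M\zeta_t\rangle$ form a martingale with increments bounded by $2/\rho\le\eta/2$. Let $\tau_i$ be the first time its absolute value exceeds $\eta/2$ (infinite if it never does), and let
$$\phi_i=\sum_{t=1}^k\mathbf 1\{\tau_i\ge t\}\langle x_i,M\zeta_t\rangle.$$
Then $|\phi_i|\le\eta$, $\mathbb E\phi_i=0$, and
$$\mathbb E\,\mathbb E_i[s_i\phi_i^2]\le k\operatorname{tr}(SMCM)\le\operatorname{tr}(CM)=\ell/k.\tag{3}$$

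Consider $R=\sum_t\zeta_t-\sum_ts_{\pi'_t}\phi_{\pi'_t}x_{\pi'_t}$. Given $\pi$, its variance is at most $k\,\mathbb E_i[s_i\phi_i^2]$, which has expectation at most $\ell$. Its conditional mean is
$$\mathbb E[R\mid\pi]=\sum_{t=1}^k(\rho I+kB_t)M\zeta_t,\qquad B_t=\mathbb E_i[\mathbf 1\{\tau_i<t\}s_ix_ix_i^\top].$$
The summands are martingale differences, and $\mathbb E\|\rho M\zeta_t\|^2\le\rho\ell/k$. Since both $kC$ and $kB_t$ are at most $M^{-1}$,
$$\mathbb E\|kB_tM\zeta_t\|^2\le\mathbb E\,k\operatorname{tr}(B_tMB_t)\le\mathbb E\operatorname{tr}B_t\le\frac{4\ell}{\eta^2k}.$$
The last step uses (3) and the fact that $\tau_i<t$ implies $|\phi_i|>\eta/2$. Altogether,
$$\mathbb E\|R\|^2\le(1+2\rho+8/\eta^2)\,\ell\le\tfrac{17}{16}\rho^2\ell.$$
Define $\phi_i'$ and $R'$ by exchanging the two halves.

We pass to sampling without replacement by conditioning, in the manner of Hoeffding (1963). Complete the set of sampled indices to a set $A$ of size $b$, uniformly at random. By symmetry $A$ is uniform, and given $A$ each sampled index is uniform on $A$. Let $N_i$ and $N_i'$ count the occurrences of $i$ in the two halves, and set
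$$f_i(A)=\tfrac b{2k}\,\mathbb E[\phi_iN_i'+\phi_i'N_i\mid A].$$
Since $\frac b{2k}\mathbb E[N_i+N_i'\mid A]=\mathbf 1\{i\in A\}$, we have $|f_i|\le\eta\mathbf 1\{i\in A\}$. Independence of the halves gives $\mathbb Ef_i=0$. The first bound in (2) follows from Jensen's inequality and (3). The vector in the second bound equals $\mathbb E[R+R'\mid A]/(2k)$, so its second moment is at most $\mathbb E\|R\|^2/k^2\le10\rho^2\ell/b^2$. ∎

No algorithm below computes the $f_i$. They only certify that a good step exists. From now on let $K=160\gamma_b/b$.

**Lemma 2.** *Fix a feasible $\alpha$, a point $u$, and $\mu>0$. Let $W=W(A)$ attain $\Phi_A(u,\mu)$, and put $\bar W=\mathbb EW$ and $v=\mathbb E\|W-\bar W\|^2$. For $0<\eta\le1$,*
$$h(\bar W)+\tfrac\mu2\|\bar W-u\|^2+\tfrac\mu4v\le(1+\eta)\,\mathbb E\Phi_A(u,\mu)+\frac K{\eta^2\mu}.$$

*Proof.* Choose subgradients $c_ix_i\in\partial h_i(\bar W)$ with $|c_i|\le1$. Apply Lemma 1 with $s_i=c_i^2$ and $\rho=4/\eta$. As $S=C\preceq\Sigma$, we have $\ell\le b\gamma_b$. Hence the error vector $\xi$ in (2) satisfies $\mathbb E\|\xi\|^2\le K/\eta^2$.

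The weights $1-c_if_i$ lie in $[0,1+\eta]$. Since the $h_i$ are nonnegative and convex,
$$(1+\eta)h_A(W)\ge\tfrac1b\sum_{i\in A}(1-c_if_i)h_i(\bar W)+\big\langle\mathbb E_i[c_ix_i]+\xi,\,W-\bar W\big\rangle.$$
The right side has expectation
$$h(\bar W)+\mathbb E\langle\xi,W-\bar W\rangle\ge h(\bar W)-\tfrac\mu4v-\frac K{\eta^2\mu}.$$
Add $\frac\mu2\mathbb E\|W-u\|^2=\frac\mu2\|\bar W-u\|^2+\frac\mu2v$ to both sides. ∎

### 3.2. The Speedup

**Theorem 1.** *For every data set, the output of Algorithm 1 satisfies*
$$\mathbb E[P(u_J)-D(\bar\alpha)]\le40\exp\Big(-\frac{bT}{2n}\Big)+O\Big(\frac{\gamma_b}{b}\cdot\frac1{\lambda T}\Big),$$
*with an absolute implied constant.*

*Proof.* **One step.** We have
$$D(\alpha+\delta)-D(\alpha)=\min_w\big\{\mathbb E_i[\delta_i(1-\langle w,x_i\rangle)]+\tfrac\lambda2\|w-w(\alpha)\|^2\big\}.$$
By the minimax theorem, a joint step from $\alpha$ to $\alpha^+$ gains exactly $\min_w\{p\,h_A(w)+\frac\lambda2\|w-w(\alpha)\|^2\}$. Since $h_A\ge0$, this is at least $\frac1r\Phi_A(w(\alpha),\lambda r)$ for every $r\ge n/b$. Lemma 2 with $\eta=1$ yields
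$$\mathbb ED(\alpha^+)-D(\alpha)\ge\frac1{2r}\Big(\Psi_r(\alpha)-\frac K{\lambda r}\Big),\qquad\Psi_r(\alpha):=\Phi(w(\alpha),\lambda r).\tag{4}$$
By (1),
$$\Psi_r(\alpha)=\min_w\big\{P(w)+\tfrac{\lambda(r-1)}2\|w-w(\alpha)\|^2\big\}-D(\alpha).$$
So $\Psi_r$ is convex, and $\Psi_r(\alpha)\ge P^*-D(\alpha)$.

**The dual iterates.** We solve the resulting recursion in two phases, following Shalev-Shwartz & Zhang (2013). Let $\Delta_t=P^*-\mathbb ED(\alpha^{(t)})$ and $\epsilon_0=\exp(-bT/(2n))$. By (4),
$$\Delta_{t+1}\le\Big(1-\frac1{2r}\Big)\Delta_t+\frac K{2\lambda r^2}.$$
Taking $r=n/b$ and using $\Delta_0\le1$ gives $\Delta_T\le\epsilon_0+Kb/(\lambda n)$.

Next take $r_t=n/b+t/4$. The inequality $\frac2r(1-\frac1{4r})\le\frac2{r+1/4}$ gives, by induction, $\Delta_{T+t}\le\epsilon_0+2K/(\lambda r_t)$. In particular $\Delta_{2T}\le\epsilon_0+8K/(\lambda T)$.

The last $T$ steps gain at most $\Delta_{2T}$ in expectation. Summing (4) over them with $r=T$ and using convexity,
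$$\mathbb E\Psi_T(\bar\alpha)\le2\epsilon_0+17K/(\lambda T).$$

**The primal solution.** Let $\Phi_j=\Phi(u_j,\mu_j)$, so that $\Phi_0=\Psi_T(\bar\alpha)$. Condition on the past at stage $j$ and use the notation of Lemma 2 with $\eta=2^{-j}$. Since $\mathbb E\|u_{j+1}-\bar W\|^2=v/16$ and $\mu_{j+1}=8\mu_j$,
$$\mathbb E\Phi_{j+1}\le h(\bar W)+\tfrac{\mu_j}4v\le(1+2^{-j})\Phi_j+\frac{2^{-j}K}{\lambda T}.$$
As $\prod_{j\ge0}(1+2^{-j})<5$, every $\mathbb E\Phi_j$ is at most $\bar\Phi:=10\epsilon_0+95K/(\lambda T)$.

The function $h$ is $\sigma_1$-Lipschitz, and $\sigma_1^2\le b\gamma_b$. Therefore
$$\mathbb Eh(u_J)\le\bar\Phi+\frac{\sigma_1^2}{2\mu_J}\le1.1\,\bar\Phi.$$
Since $h_A\ge0$, we also have $\mathbb E\|u_{j+1}-u_j\|^2\le2\bar\Phi/\mu_j$. The triangle inequality in $L_2$ then gives
$$\tfrac\lambda2\mathbb E\|u_J-u_0\|^2\le(1-8^{-1/2})^{-2}\,\bar\Phi\le2.4\,\bar\Phi.$$
By (1), the expected duality gap is at most $4\bar\Phi$. ∎

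**Size of the speedup.** A duality gap of $\epsilon\le\frac12$ is reached after
$$O\Big(\frac nb\log\frac1\epsilon+\frac{\gamma_b}{b}\cdot\frac1{\lambda\epsilon}+\log b\Big)$$
mini-batch problems. In dimension $d$ we have $\gamma_b\le d/b$, so the middle term is smaller than the serial bound by a factor of at least $b^2/d$. If $\sigma_j^2=O(j^{-a})$ with $a>1$, the factor is $\Omega(b^{2-1/a})$ in any dimension. For a flat spectrum of trace one, $\gamma_b\approx1/\beta_b$. The safe method then has speedup $b/\beta_b$, while the joint method has speedup $b\beta_b$.

### 3.3. A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. Let $\sigma_1^2,\dots,\sigma_d^2\ge0$ have sum at most one, and define $\gamma_b$ from them. Suppose that*
$$b\gamma_b\ge1/\kappa,\qquad n\ge d/(\kappa\gamma_b),\qquad1\le T\le\tfrac nb\exp(\kappa b\gamma_b).$$
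*Then there are $\lambda>0$ and $n$ examples in the unit ball with $\Sigma\preceq\operatorname{diag}(\sigma_j^2)$ such that, after $T$ joint steps from zero, every convex combination $\alpha$ of the iterates satisfies*
$$\mathbb E[P^*-D(\alpha)]\ge\kappa\,\frac{\gamma_b}b\cdot\frac1{\lambda T}.$$

The proof is in Appendix A. The duality gap is at least $P^*-D(\alpha)$ whatever primal point is used. So in this range, the second term of Theorem 1 is optimal for joint updates up to a constant.

## 4. Accelerated Joint Updates

Standard acceleration schemes need an inner solver that converges linearly. The usual way to obtain one is to add a multiple of $\mathbb E_i[\alpha_i(1-\alpha_i)]$ to the dual (Nesterov, 2005). Under the standard analysis this leads to the rate of accelerated SDCA, with no factor $\gamma_b$.

Lemma 1 suggests a cheaper smoothing. When many variables are in the interior of the box, they have room to cancel noise, and little extra concavity is needed. We therefore use a term whose concavity decreases as that room grows. Its form resembles the volumetric barrier of Vaidya (1996).

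### 4.1. Log-Determinant Smoothing

To avoid storing $d\times d$ matrices, we first find a subspace that captures the large eigenvalues. Frequent Directions (Liberty, 2013) uses one pass, $O(nbd)$ time and $O(bd)$ memory. It returns a matrix $B$ with $b$ rows such that $0\preceq n\Sigma-B^\top B\preceq(2n/b)I$. Let $U$ be the row space of $B$, and write $x_i=a_i+x_i^\perp$ with $a_i\in U$ and $x_i^\perp\perp U$. Then
$$\mathbb E_i[x_i^\perp(x_i^\perp)^\top]\preceq(2/b)I.\tag{5}$$

Fix $\rho=40$. For $s\in\mathbb R_+^n$ define
$$H_s=\rho I+k\,\mathbb E_i[s_ia_ia_i^\top],\qquad G(s)=\log\det(H_s/\rho)+\tfrac k\rho\,\mathbb E_i[s_i\|x_i^\perp\|^2].$$
The function $G$ is concave. Since $H_s$ acts as $\rho I$ on $U^\perp$,
$$\partial_iG(s)=\tfrac kn\,x_i^\top H_s^{-1}x_i\in\big[0,\tfrac k{n\rho}\big].\tag{6}$$

Let $q(t)=t(1-t)$, applied coordinatewise. Our smoothing term is the concave function
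$$F(\alpha)=G(q(\alpha)).$$
By eigenvalue interlacing, its log-determinant part is at most $\sum_j\log(1+b\sigma_j^2)$. Interlacing and (5) also give $\mathbb E_i\|x_i^\perp\|^2\le2\gamma_b$. Hence
$$0\le F(\alpha)\le F_{\max}:=F(\tfrac12\mathbf 1)\le2b\gamma_b\log(1+b).\tag{7}$$

The next lemma shows that the concavity of $F$ pays for the noise left after cancellation.

**Lemma 3.** *Let $\alpha$ and $\alpha^\circ$ be feasible. There are a number $\ell\ge0$ and a feasible $\alpha'=\alpha'(A)$, equal to $\alpha$ outside $A$, such that $\mathbb E\alpha'=\alpha+\frac p2(\alpha^\circ-\alpha)$ and*
$$\mathbb E\big\|\mathbb E_i[(\alpha_i'-\mathbb E\alpha_i')x_i]\big\|^2\le10\rho^2\ell/n^2,$$
$$\mathbb EF(\alpha')\ge F(\alpha)+\tfrac p2\big(F(\alpha^\circ)-F(\alpha)\big)+\tfrac p4\ell.$$

*Proof.* Let $c=(\alpha^\circ-\alpha)/2$, $m=\alpha+c$ and $s=q(m)$. Then
$$s_i=\tfrac12q(\alpha_i)+\tfrac12q(\alpha_i^\circ)+c_i^2\ge c_i^2.\tag{8}$$
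Take $f$ and $\ell$ from Lemma 1 with $\eta=1/4$, and set $\alpha_i'=m_i-s_if_i$ for $i\in A$. This point is feasible because $s_i\le\min\{m_i,1-m_i\}$. The claims on its mean and variance follow from Lemma 1. It remains to bound $\mathbb EF(\alpha')$.

**The gain from concavity.** Put $\tilde\ell=k\,\mathbb E_i[c_i^2x_i^\top H_s^{-1}x_i]$. From $a_ia_i^\top\preceq2x_ix_i^\top+2x_i^\perp(x_i^\perp)^\top$ and (5) we get $H_s\preceq2(\rho I+kS)$. Therefore $\ell\le2\tilde\ell$. By (8), concavity and (6),
$$\tfrac12F(\alpha)+\tfrac12F(\alpha^\circ)\le G(s-c^2)\le G(s)-\tilde\ell,$$
where $c^2=(c_i^2)_i$. So the vector $\bar s=(1-p)q(\alpha)+ps$ satisfies
$$G(\bar s)\ge F(\alpha)+\tfrac p2\big(F(\alpha^\circ)-F(\alpha)\big)+p\tilde\ell.\tag{9}$$

**The loss from randomness.** Let $s'=q(\alpha')$ and $g_i=-(1-2m_i)f_i-s_if_i^2$. For $i\in A$ we have $s_i'=s_i(1+g_i)$. For all $i$,
$$s_i'-\bar s_i=(\mathbf 1\{i\in A\}-p)(s_i-q(\alpha_i))+s_ig_i.\tag{10}$$
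Moreover $g_i^2\le2f_i^2\le\frac14$, $\mathbb Eg_i\ge-\mathbb Ef_i^2$, and $|s_i-q(\alpha_i)|\le|c_i|$.

Apply $\log y\ge(y-1)-(y-1)^2/y$ to the eigenvalues of $H_{\bar s}^{-1/2}H_{s'}H_{\bar s}^{-1/2}$. This gives
$$G(s')\ge G(\bar s)+\langle\nabla G(\bar s),s'-\bar s\rangle-\big\|H_{s'}^{-1/2}(Z_1+Z_2)H_{\bar s}^{-1/2}\big\|_F^2,\tag{11}$$
where $H_{s'}-H_{\bar s}=Z_1+Z_2$ is split according to the two terms of (10). By (6) and (2), the linear term in (11) has expectation at least
$$-\tfrac k{n\rho}\,\mathbb E\sum_is_if_i^2\ge-p\ell/\rho.$$

For $Z_1$ we use $H_{s'}\succeq\rho I$, $H_{\bar s}\succeq pH_s$, and the variance bound $\mathbb E\|\sum_i(\mathbf 1\{i\in A\}-p)v_i\|^2\le p\sum_i\|v_i\|^2$, valid for fixed vectors $v_i$. They give
$$\mathbb E\big\|H_{s'}^{-1/2}Z_1H_{\bar s}^{-1/2}\big\|_F^2\le\frac{\mathbb E\|Z_1H_s^{-1/2}\|_F^2}{\rho p}\le\frac{k^2}{\rho n^2}\sum_ic_i^2\,x_i^\top H_s^{-1}x_i\le\frac{p\tilde\ell}{2\rho}.$$

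For $Z_2$, write $Z_2=V\operatorname{diag}(g_A)V^\top$, where $V$ has columns $\sqrt{ks_i/n}\,a_i$ for $i\in A$. Since $s_i'\ge s_i/2$ on $A$, we have $VV^\top\preceq2H_{s'}$. Together with $H_{\bar s}\succeq\rho I$ and (2), this gives
$$\mathbb E\big\|H_{s'}^{-1/2}Z_2H_{\bar s}^{-1/2}\big\|_F^2\le\frac{2k}{\rho n}\,\mathbb E\sum_is_ig_i^2\le\frac{4p\ell}\rho.$$

Substituting into (11),
$$\mathbb EF(\alpha')\ge G(\bar s)-\tfrac p\rho(\tilde\ell+9\ell)\ge G(\bar s)-\tfrac p2\tilde\ell.$$
The claim follows from (9) and $\tilde\ell\ge\ell/2$. ∎

For a center $z\in\mathbb R^d$ and $\Lambda>0$, define the smoothed dual
$$D_z(\alpha)=\mathbb E_i[\alpha_i(1-\langle z,x_i\rangle)]-\tfrac1{2\Lambda}\big\|\mathbb E_i[\alpha_ix_i]\big\|^2+\nu F(\alpha),\qquad\nu=\frac{20\rho^2}{\Lambda nb}.$$

**Lemma 4.** *A joint step on $D_z$ multiplies the expected suboptimality by at most $1-\frac b{2n}$.*

*Proof.* Let $\alpha^\circ$ maximize $D_z$. The joint step does at least as well as the point $\alpha'$ of Lemma 3. Since $D_z-\nu F$ is a concave quadratic,
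$$\mathbb ED_z(\alpha')\ge D_z(\alpha)+\tfrac p2\big(D_z(\alpha^\circ)-D_z(\alpha)\big)-\frac{5\rho^2\ell}{\Lambda n^2}+\frac{\nu p\ell}4.$$
The last two terms cancel. ∎

### 4.2. Acceleration

We use Lemma 4 inside an accelerated proximal scheme, as in Shalev-Shwartz & Zhang (2016) and Lin et al. (2015).

> **Algorithm 2: Accelerated joint updates**
>
> **Input:** the data, $b\ge2$, and $\lambda,\epsilon\in(0,1]$.
>
> **Initialize:** compute $U$ and $F_{\max}$ in two passes. Set $z_0=y_0=0$ and
> $$\Lambda=\max\Big\{2\lambda,\frac{80\rho^2F_{\max}}{\epsilon nb}\Big\},\quad\lambda'=\frac{\lambda\Lambda}{\Lambda-\lambda},\quad\theta=\sqrt{\frac\lambda{2\Lambda}},\quad\xi=\frac{\theta\lambda\epsilon}{12}.$$
>
> **Subroutine $\hat g(z)$:** from $\alpha=0$, take $\big\lceil\frac{2n}b\log\frac{2\Lambda(2+\|z\|)}{\xi^2}\big\rceil$ joint steps on $D_z$. Return $-\mathbb E_i[\alpha_ix_i]$.
>
> **For** $j=1,\dots,R:=\lceil\theta^{-1}\log(64/\epsilon)\rceil$:
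> $$z_j=y_{j-1}-\frac{\hat g(y_{j-1})+\lambda'y_{j-1}}{2\Lambda},\qquad y_j=z_j+\frac{1-\theta}{1+\theta}(z_j-z_{j-1}).$$
>
> **Output:** $\hat w=z_R-\hat g(z_R)/\Lambda$.

**Theorem 3.** *For every data set, Algorithm 2 returns $\hat w$ with $\mathbb EP(\hat w)-P^*\le\epsilon$. The number of joint steps is*
$$\tilde O\Big(\frac nb+\frac1b\sqrt{\frac{n\gamma_b}{\lambda\epsilon}}\Big).$$

The proof is in Appendix B. Each step reads only its own $b$ examples. Between steps, the subroutine keeps $\alpha$, the vector $\mathbb E_i[\alpha_ix_i]$, a basis of $U$, and the restriction of $H_{q(\alpha)}$ to $U$. These take $O(n+bd)$ memory.

Forming $Q_A$ directly costs $O(b^2d)$ operations, which would cancel the gain in serial time. A sketch avoids this cost.

**Corollary 1.** *For $2\le b\le\min\{n,d^{1/4}\}$, expected primal suboptimality $\epsilon$ can be reached in $\tilde O\big(nbd+d\sqrt{n\gamma_b/(\lambda\epsilon)}\big)$ arithmetic operations.*

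*Proof.* In $O(nbd)$ time, compute and store the coordinates of all $a_i$ in an orthonormal basis of $U$.

At each step, apply a subsampled randomized Hadamard transform to the mini-batch (Woodruff, 2014, Section 2.1). In $\tilde O(bd+b^3)$ time this gives a positive semidefinite $\tilde Q$ such that $Q_A\preceq\tilde Q\preceq2Q_A$ with probability at least $1/2$. Maximize the block objective with $\tilde Q$ in place of $Q_A$ in the term quadratic in the step. Reject the step if it decreases $D_z$, which can be checked in $O(bd+b^3)$ time.

When the sketch succeeds, the surrogate gain is a lower bound on the true gain. By concavity, half of the exact step has surrogate gain at least half of the exact gain. So Lemma 4 holds with the factor $1-\frac b{8n}$.

The ellipsoid method solves the surrogate to inverse-polynomial accuracy $\xi'$ in $\tilde O(b^5)\le\tilde O(bd)$ operations. This adds $O(n\xi'/b)$ to the final suboptimality of each subroutine call, and $\xi'$ can be chosen to make that negligible. Each step thus costs $\tilde O(bd)$, and the step count of Theorem 3 grows by a constant factor. ∎

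For example, if $\sigma_j^2=O(j^{-2})$, the time is $\tilde O\big(nbd+b^{-1/4}d\sqrt{n/(\lambda\epsilon)}\big)$. On dense data, a suitable $b$ makes this polynomially smaller than the bound for accelerated SDCA whenever $d$ and $1/(n\lambda\epsilon)$ are polynomially large.

## 5. Conclusion

**Contribution.** For separable mini-batch updates, correlations between examples force shorter steps. For joint updates, the same correlations let the examples cancel each other's sampling noise. The clipped trace $\gamma_b$ measures this effect in the worst case, and the effect persists under acceleration.

**Generality.** The analysis uses uniform sampling and needs no incoherence, margin or noise condition. Theorem 1 does not depend on the dimension, and Algorithm 1 uses only inner products, so both apply to kernel SVMs.

**Limitations.** We have not optimized constants or run experiments. Interior-point methods remain preferable when $d$ or $\epsilon$ is very small. Theorem 2 concerns unaccelerated joint updates, and we do not know whether Theorem 3 is optimal among methods with comparable memory.

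## Appendix A. Proof of Theorem 2

We construct examples that cancel each other as a whole, although the nonzero examples in a typical mini-batch are nearly orthonormal. Below, $\kappa_0,\dots,\kappa_3$ are positive absolute constants. We choose $\kappa_1$ small in terms of $\kappa_2$, then $\kappa_0$ small, and finally $\kappa$ small.

**The data.** Let $\omega_j=\min\{\sigma_j^2,1/b\}/\gamma_b$. Then $\sum_j\omega_j=1$ and $\omega_j\le1/(b\gamma_b)$. Let $N=\lfloor\kappa_0\gamma_bn\rfloor$, which is at least $2d$.

For $i\le N$, let $x_i=(\varepsilon_{ij}\sqrt{\omega_j})_{j\le d}$ with independent uniform signs $\varepsilon_{ij}$. Let all other examples be zero. With probability at least $1/2$, the sign matrix has spectral norm $O(\sqrt N)$ (Vershynin, 2018, Theorem 4.4.5). On this event,
$$\Sigma\preceq O(N/n)\operatorname{diag}(\omega_j)\preceq\operatorname{diag}(\sigma_j^2).$$

To choose labels, take a vertex $z$ of the polytope $\{z\in[-1,1]^N:\sum_iz_ix_i=0\}$. At least $N-d$ of its entries are $\pm1$. Replace $x_i$ by $-x_i$ whenever $z_i<0$. This changes neither $\Sigma$ nor the eigenvalues of any Gram matrix.

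The zero examples decouple from the others. It therefore suffices to bound the suboptimality of the part $D_0$ of the dual that involves $i\le N$. The feasible point $(|z_i|)_i$ shows that $\max D_0\ge N/(2n)$.

**Most mini-batches are well conditioned.** Fix $m\le\kappa_1b\gamma_b$ of the first $N$ examples, and let $Q$ be their Gram matrix before relabeling. For a unit vector $u$,
$$u^\top Qu=\sum_j\omega_j\Big(\sum_iu_i\varepsilon_{ij}\Big)^2.$$
This is a weighted average of independent variables with mean one and bounded subexponential norm. By Bernstein's inequality, it differs from $1$ by more than $1/4$ with probability at most $2\exp(-\kappa_2b\gamma_b)$. A union bound over a $\frac14$-net of size $9^m$ gives $Q\succeq I/2$, except with probability $2\exp(-\kappa_2b\gamma_b/2)$.

Call a mini-batch *bad* if the Gram matrix of its nonzero examples has an eigenvalue below $1/2$. Condition on a fixed $i\le N$ belonging to the mini-batch. The number of other nonzero examples in it is hypergeometric with mean at most $\kappa_0b\gamma_b$. By the Chernoff bound and the preceding paragraph, the mini-batch is bad with conditional probability at most $3\exp(-\kappa_3b\gamma_b)$.

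Let $Y$ count the appearances of nonzero examples in the $T$ mini-batches, and let $Z$ count their appearances in bad ones. Over the data and the sampling,
$$\mathbb EY=TbN/n,\qquad\mathbb EZ\le3\exp(-\kappa_3b\gamma_b)\,\mathbb EY\le N/100.$$

**The dual variables grow slowly.** This part resembles the perceptron mistake bound. By first-order optimality, a joint step $\delta$ in the first $N$ variables increases $D_0$ by at least $\|\sum_i\delta_ix_i\|^2/(2\lambda n^2)$. On a mini-batch that is not bad, this is at least $\|\delta\|^2/(4\lambda n^2)$.

Let $m_t=\sum_{i\le N}\alpha_i^{(t)}$. Since $D_0(\alpha^{(t)})\le m_t/n$, the steps on such mini-batches up to time $t$ have total squared norm at most $4\lambda nm_t$. By Cauchy–Schwarz,
$$m_t\le Z+\sqrt{4\lambda nm_tY}\le Z+\tfrac12m_t+2\lambda nY.$$

Take $\lambda=1/(50bT)$. Then $\mathbb E\max_{t\le T}m_t\le2\,\mathbb EZ+4\lambda n\,\mathbb EY\le N/10$. Hence some data set satisfying the spectral constraint has $\mathbb E\max_tm_t\le N/5$.

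Every convex combination $\alpha$ of the iterates satisfies $D_0(\alpha)\le\max_tm_t/n$. Its expected suboptimality is therefore at least $0.3N/n\ge0.15\kappa_0\gamma_b$. Since $\gamma_b/(b\lambda T)=50\gamma_b$, the theorem follows. ∎

## Appendix B. Proof of Theorem 3

**The smoothed problem.** Define
$$\tilde L(w)=\max_{\alpha\in[0,1]^n}\big\{\mathbb E_i[\alpha_i(1-\langle w,x_i\rangle)]+\nu F(\alpha)\big\}.$$
This function is convex and 1-Lipschitz. The choice of $\Lambda$ gives $\nu F_{\max}\le\epsilon/4$, so $\hat L\le\tilde L\le\hat L+\epsilon/4$. By the minimax theorem, its Moreau envelope is
$$E(z):=\min_w\big\{\tilde L(w)+\tfrac\Lambda2\|w-z\|^2\big\}=\max_\alpha D_z(\alpha).$$
The envelope is $\Lambda$-smooth. If $\alpha^\circ$ maximizes $D_z$, then $\nabla E(z)=-\mathbb E_i[\alpha_i^\circ x_i]$, and the minimizing $w$ is $z-\nabla E(z)/\Lambda$.

Let $\mathcal P(z)=E(z)+\frac{\lambda'}2\|z\|^2$. Since $\lambda\le\lambda'\le\Lambda$, this function is $\lambda$-strongly convex and $2\Lambda$-smooth. It is nonnegative, and $\mathcal P(0)\le2$. As $1/\lambda'+1/\Lambda=1/\lambda$,
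$$\min_z\big\{\tfrac\Lambda2\|w-z\|^2+\tfrac{\lambda'}2\|z\|^2\big\}=\tfrac\lambda2\|w\|^2.\tag{12}$$
Hence $\mathcal P^*:=\min\mathcal P\le P^*+\epsilon/4$.

**The subroutine.** Optimality of $\alpha^\circ$ gives
$$\tfrac1{2\Lambda}\big\|\mathbb E_i[(\alpha_i-\alpha_i^\circ)x_i]\big\|^2\le D_z(\alpha^\circ)-D_z(\alpha).$$
The initial suboptimality is $E(z)\le2+\|z\|$. By Lemma 4,
$$\mathbb E\|\hat g(z)-\nabla E(z)\|^2\le\xi^2.$$
Both vectors have norm at most one, so the error is also never larger than $2$.

**The outer loop.** Algorithm 2 runs Nesterov's method on $\mathcal P$ with gradient errors $e_j=\hat g(y_{j-1})-\nabla E(y_{j-1})$. For a $\lambda$-strongly convex, $2\Lambda$-smooth function and arbitrary errors, Proposition 4 of Schmidt et al. (2011) gives
$$\sqrt{\mathcal P(z_j)-\mathcal P^*}\le(1-\theta)^{j/2}\sqrt{2(\mathcal P(0)-\mathcal P^*)}+\sqrt{\tfrac2\lambda}\sum_{t=1}^j(1-\theta)^{(j-t)/2}\|e_t\|.$$
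The weights in the sum add up to at most $2/\theta$.

Using $\|e_t\|\le2$ and strong convexity, all $z_j$ and $y_j$ have norm bounded by a polynomial in $\Lambda$ and $1/\lambda$. So every subroutine call takes $\tilde O(n/b)$ steps. Using instead $\mathbb E\|e_t\|^2\le\xi^2$ and Minkowski's inequality,
$$\sqrt{\mathbb E\mathcal P(z_R)-\mathcal P^*}\le2\exp(-\theta R/2)+\sqrt{\tfrac2\lambda}\,\frac{2\xi}\theta\le\frac{\sqrt\epsilon}2.$$

**The output.** Let $e=\hat g(z_R)-\nabla E(z_R)$. The point $\hat w$ is at distance $\|e\|/\Lambda$ from the minimizer defining $E(z_R)$. Both points lie within $1/\Lambda$ of $z_R$, and on that ball $\tilde L(w)+\frac\Lambda2\|w-z_R\|^2$ is 2-Lipschitz. By (12),
$$P(\hat w)\le\tilde L(\hat w)+\tfrac\Lambda2\|\hat w-z_R\|^2+\tfrac{\lambda'}2\|z_R\|^2\le\mathcal P(z_R)+2\|e\|/\Lambda.$$
Taking expectations,
$$\mathbb EP(\hat w)\le P^*+\tfrac\epsilon4+\tfrac\epsilon4+2\xi/\Lambda\le P^*+\epsilon.$$

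Finally, (7) gives $\Lambda/\lambda=O\big(1+\gamma_b\log(1+b)/(n\lambda\epsilon)\big)$. There are $R+1=\tilde O(\sqrt{\Lambda/\lambda})$ subroutine calls of $\tilde O(n/b)$ steps each, which is the stated count. ∎
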